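\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\one}{\mathbf{1}}

\title{Quadratic Gain from Depth: Capacity and Approximation Rates of Deep Neural Networks with Rectified Power Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network with $W$ weights and $L$ layers of rectified power units (RePU) of power $s$ computes piecewise polynomials of degree up to $s^L$. This degree puts a term $WL^2\log s$ into the classical upper bound on the VC dimension, beside the term $WL\log W$ that ReLU networks attain. We show that the quadratic term is essentially attained too. Let $2\le s\le\log W$ and $\log W\le L\log s\le(\log W)^{2-\varepsilon}$, and put $\kappa=1+\log_s(L\log s/\log W)$. We prove that the largest number of pieces of a univariate RePU network is $2^{\Theta(L^2\log s/\kappa)}$. We prove that the VC dimension has order $WL^2\log s$ up to a factor $\kappa$, and that the optimal uniform error on the unit ball of $W^{m,\infty}([0,1]^d)$ has order $(WL^2\log s)^{-m/d}$ up to a factor $\kappa^{m/d}$. The factor $\kappa$ is $O(\log\log W)$. It is bounded when $s$ is a fixed positive power of $\log W$, and then all orders are exact. To match these RePU networks, ReLU networks of the same size need polynomially greater depth. The main tool is a circuit, built from Riemann's theta relation, that evaluates a theta sum over $B^g$ lattice points in depth $O(\log g)$ and size $g^{O(g)}B^{O(1)}$.
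\end{abstract}

\section{Introduction}

The approximation power of a deep neural network depends on its size, its depth and its activation function. The rectified linear unit (ReLU) is the best understood activation. When derivatives of the network are needed, as in the numerical solution of partial differential equations, it is often replaced by a rectified power unit (RePU)
\begin{equation}
\sigma_s(x)=\max\{0,x\}^s,\qquad s=2,3,\ldots .
\end{equation}
RePU networks multiply exactly. Following work of Mhaskar \cite{Mh}, Li, Tang and Yu \cite{LTY1,LTY2} used this to convert polynomials of degree $n$ into networks of depth $O(\log_s n)$, called PowerNets. With $W$ weights, PowerNets approximate functions with $m$ derivatives in $d$ variables at the rate $W^{-m/d}$. This is optimal if the weights depend continuously on the function \cite{DHM}. A question behind this work is whether the exponential growth of the degree makes RePU networks better than ReLU networks for smooth functions.

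Without the continuity requirement, ReLU networks do better than $W^{-m/d}$. They store many bits in each weight and extract about $\log W$ of them per layer. This method goes back to Bartlett, Maiorov and Meir \cite{BMM}, and was brought into approximation theory by Yarotsky \cite{Y18}; see also \cite{YZ,LSYZ,Si}. Its sharpest form, due to Nagler \cite{Na}, gives the optimal ReLU rate $(WL\log W)^{-m/d}$ when the depth $L$ is at most polynomial in the width.

Optimality is proved through the VC dimension \cite{Y17}, and here the theory of RePU networks has a gap. The bounds of \cite{BMM} and of Bartlett, Harvey, Liaw and Mehrabian \cite{BHLM} give
\begin{equation}\label{eq:old}
\VC\le C\,(WL\log W+WL^2\log s).
\end{equation}
The published lower bounds known to us do not exceed the first term. Thus the dependence on depth is linear for ReLU, but for $s\ge2$ it was only known to lie between linear and quadratic. The same gap occurs for the number of polynomial pieces of a univariate network, whose logarithm is $O(L\log W+L^2\log s)$ \cite{Te}. The second terms dominate as soon as the degree $s^L$ exceeds the size $W$.

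In this paper we show that the dependence is essentially quadratic. Logarithms are to base $2$ unless indicated. Fix $\varepsilon\in(0,1)$, and assume that $W$ is sufficiently large and
\begin{equation}\label{eq:range}
2\le s\le\log W,\qquad \log W\le L\log s\le(\log W)^{2-\varepsilon}.
\end{equation}
Put
\begin{equation}\label{eq:kappa}
\kappa=1+\log_s\frac{L\log s}{\log W}.
\end{equation}
For RePU networks with $W$ weights and $L$ layers, let $P$ be the largest number of pieces in one variable, and let $\mathcal E$ be the optimal uniform error on the unit ball of $W^{m,\infty}([0,1]^d)$. We prove that, up to constant factors,
\begin{align*}
&\log P\asymp L^2\log s/\kappa &&\text{(Theorem \ref{thm:pieces})},\\
&WL^2\log s/\kappa\ \lesssim\ \VC\ \lesssim\ WL^2\log s &&\text{(Theorem \ref{thm:vc})},\\
&(WL^2\log s)^{-m/d}\ \lesssim\ \mathcal E\ \lesssim\ (WL^2\log s/\kappa)^{-m/d} &&\text{(Theorem \ref{thm:approx})}.
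\end{align*}
The upper bound on $\VC$ and the lower bound on $\mathcal E$ are the classical ones. The other four bounds are our contribution. Always $\kappa\le1+\log\log W$. If $s\ge(\log W)^c$ for a fixed $c>0$, then $\kappa$ is bounded, so \eqref{eq:old} is sharp and the exact order of $\mathcal E$ follows. For fixed $s$, ReLU networks with $W$ weights need depth up to nearly $L^{3/2}$ to match RePU networks of depth $L$.

The obstacle to such results is the following. Building a polynomial with $s^L$ sign changes takes $L$ layers. Once the network has used it to read some digits of a weight, it needs a new one on a much smaller interval, and there is no time to start again. Monomials are an exception, since $(z/a)^k=z^k/a^k$ can be updated at once. So we need a polynomial with very many positive roots that is computed \emph{from monomials} by a small and shallow circuit.

For sums of products of sparse polynomials, Koiran's real $\tau$-conjecture \cite{Ko} and its version for Newton polygons \cite{KPTT} predicted that no such polynomial exists. A recent preprint \cite{Tau} disproves both. It obtains $2^n-1$ positive roots from a representation of size $2^{O(n/(\log n)^{1/4})}$. That statement prompted our construction. We do not use it and have not compared the proofs, which may share ideas. We need a much smaller size, and we obtain $2^n$ sign patterns in size $2^{O(\sqrt{n\log n})}$ and depth $O(\log n)$. The ingredients are classical: Riemann's theta relation, in the form that expresses the theorem of the cube \cite{Mu}; a grading of digit vectors by their Euclidean norm, as in Behrend's construction \cite{Be}; and division by truncated power series \cite{St}. The upper bound on $P$ uses Wronskians, in the spirit of Koiran, Portier and Tavenas \cite{KPT}.

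Section 2 constructs the theta circuit, turns it into a network for bit extraction, and determines the number of pieces. Section 3 treats the VC dimension and multivariate smooth functions. Section 4 summarizes the results and states what remains open.

\section{Capacity of univariate RePU networks}

We begin with the networks and a convenient way to describe them.

\begin{definition}
A network with $L$ layers is a sequence of affine maps $x\mapsto A_kx+b_k$, $k=1,\ldots,L$. It realizes their composition, with $\sigma_s$ applied to each coordinate after every map but the last. Its weights are the nonzero entries of the $A_k$ and $b_k$. We write $\NN_s^d(W,L)$ for the set of functions $\R^d\to\R$ realized with at most $W$ weights and at most $L$ layers. The case $s=1$ is ReLU.
\end{definition}

We use the step function
\begin{equation}\label{eq:step}
S(y)=\frac1{s!}\sum_{j=0}^s(-1)^j\binom sj\sigma_s(sy-j).
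\end{equation}
It is the distribution function of the mean of $s$ independent uniform variables on $[0,1]$. So it is nondecreasing, equals $0$ for $y\le0$, and equals $1$ for $y\ge1$.

\begin{definition}
Fix an integer $D$ with $2\le D\le s$. An \emph{operation} on a finite list of real numbers is one of the following:
\begin{itemize}
\item a product of at most $D$ entries, where repetitions and the empty product are allowed;
\item the $j$-th power of an entry, with $j\le s$;
\item the value of $S$ at an entry.
\end{itemize}
A \emph{round} of width $G$ performs at most $G$ operations, and replaces the list by a list of fixed linear combinations of the results. A \emph{program} is an affine map followed by a sequence of rounds.
\end{definition}

Entries that are needed later are carried along as products with one factor.

\subsection{Basic properties of programs}

\begin{lemma}\label{lem:program}
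A program with $r$ rounds of width $G$ is realized exactly by a $\sigma_s$ network with $r+1$ layers and at most $3s2^DG$ nodes in each hidden layer.
\end{lemma}

\begin{proof}
We have $y^s=\sigma_s(y)+(-1)^s\sigma_s(-y)$, and the polynomials $(y+k)^s$, $0\le k\le s$, span all polynomials of degree at most $s$. Hence each power $y^j$ with $j\le s$ takes at most $2s+2\le3s$ nodes in one layer; compare \cite[Lemma 1]{LTY2}. Products reduce to powers by
\[
y_1\cdots y_j=\frac1{2^jj!}\sum_{e\in\{\pm1\}^j}e_1\cdots e_j\,(e_1y_1+\cdots+e_jy_j)^j .
\]
The function $S$ takes $s+1$ nodes. Linear combinations are absorbed into the next affine map.
\end{proof}

\subsection{Shallow realization of truncated theta sums}

Let $g\ge2$ and $K\ge1$ be integers, and let $Q$ be any real quadratic form on $\R^g$. With $|v|$ the Euclidean norm, consider
\begin{equation}\label{eq:F}
F(\lambda)=\sum_{v\in\Z^g,\ |v|^2\le K}e^{Q(v)+v\cdot\lambda},\qquad\lambda\in\R^g .
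\end{equation}
For large $K$ this sum has about $K^{g/2}$ terms. Put $H=\lceil\log_{3/2}g\rceil$ and $N=4^H$, so that $N\le4g^4$.

\begin{theorem}\label{thm:theta}
There is a program, using only products, that for every $\lambda\in\R^g$ maps the list
\begin{equation}\label{eq:inputs}
e^{k\lambda_i/N},\qquad 1\le i\le g,\quad k\in\Z,\quad|k|\le KN,
\end{equation}
to $F(\lambda)$. It has at most $C(1+\log g/\log D)$ rounds and width at most $K^2g^{CgD}$, where $C$ is an absolute constant.
\end{theorem}

The proof uses formal power series in an auxiliary variable $\eta$. Let $M\le N$ be a power of two. A \emph{class of level $M$} is a coset of $M\Z^g$ in $M^{-1}\Z^g$. There are $M^{2g}$ such classes. For a class $a$ and $y\in\R^g$ define
\[
\theta_a(y)=\sum_{v\in a}\eta^{N^2|v|^2}e^{Q(v)+v\cdot y}\ \in\R[[\eta]] .
\]
The only class of level $1$ is $\Z^g$. Its series, written $\theta(y)$, has constant term $1$. A class of level $M$ is a disjoint union of classes of any higher level, so $\theta_a$ is a sum of series of that level.

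\begin{lemma}[Riemann's relation]\label{lem:riemann}
Let $2M\le N$ and $X,Y,Z\in\R^g$. Consider products of the two forms
\begin{align}
&\theta_{a_0}(X+Y+Z)\,\theta_{a_1}(X)\,\theta_{a_2}(Y)\,\theta_{a_3}(Z),\label{eq:form1}\\
&\theta_{a_0}(0)\,\theta_{a_1}(Y+Z)\,\theta_{a_2}(X+Z)\,\theta_{a_3}(X+Y).\label{eq:form2}
\end{align}
A product of either form with classes of level $M$ is a sum of products of the other form with classes of level $2M$. The classes that occur do not depend on $X,Y,Z$.
\end{lemma}

\begin{proof}
The matrix
\[
O=\frac12\begin{pmatrix}1&-1&-1&-1\\1&-1&1&1\\1&1&-1&1\\1&1&1&-1\end{pmatrix}
\]
is orthogonal. Acting on quadruples of vectors, it maps the arguments $(y_0,\ldots,y_3)$ in \eqref{eq:form1} to those in \eqref{eq:form2}. Expand \eqref{eq:form1} as a sum over $(v_0,\ldots,v_3)\in a_0\times\cdots\times a_3$, and apply $O$ to both $(v_r)$ and $(y_r)$. This preserves $\sum_r|v_r|^2$, $\sum_rQ(v_r)$ and $\sum_rv_r\cdot y_r$.

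The set $O(a_0\times\cdots\times a_3)$ lies in $((2M)^{-1}\Z^g)^4$. It is invariant under translation by $(2M\Z^g)^4$, because $O^{T}$ maps this lattice into $(M\Z^g)^4$. So it is a disjoint union of products of four classes of level $2M$. This proves one direction. For the other, exchange $O$ and $O^T$.
\end{proof}

The lemma expresses $\theta(X+Y+Z)$ through values at shorter sums, after division by $\theta(X)\theta(Y)\theta(Z)$. Inverting a series at each step of a recursion would cost too much depth. We instead maintain identities of the form $\sum_a\gamma_a\theta_a(X)=1$, and use the reverse direction of the lemma to propagate them.

\begin{proof}[Proof of Theorem \ref{thm:theta}]
1) \emph{Splitting the variables.} For $I\subseteq\{1,\ldots,g\}$, let $\lambda_I$ be $\lambda$ with the coordinates outside $I$ set to zero. Define families $\mathcal I_H,\ldots,\mathcal I_0$ of subsets as follows. The family $\mathcal I_H$ contains only $\{1,\ldots,g\}$. Each $I\in\mathcal I_h$, $h\ge1$, is partitioned into sets $I_1,I_2,I_3$, possibly empty, whose sizes differ by at most one. The family $\mathcal I_{h-1}$ consists of $\emptyset$ and all the resulting sets $I_r$ and $I\setminus I_r$.

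Each of the sets obtained from $I$ has size at most $2+\frac23(|I|-2)$. Since $(2/3)^H(g-2)<1$, every set in $\mathcal I_0$ has at most two elements. Also $|\mathcal I_h|\le7^H$.

2) \emph{The recursion.} Put $N_h=2^{2H-h}$. We construct lists $\mathcal L_0,\ldots,\mathcal L_H$ of power series. For each $I\in\mathcal I_h$, the list $\mathcal L_h$ contains
\begin{itemize}
\item the series $\theta_a(\lambda_I)$ for all classes $a$ of level $N_h$;
\item series $\gamma^h_{I,a}$, indexed by the classes $a$ of level $2^h$, such that
\begin{equation}\label{eq:unit}
\sum_a\gamma^h_{I,a}\,\theta_a(\lambda_I)=1 .
\end{equation}
\end{itemize}
Each list has at most $\Lambda=2\cdot7^HN^{2g}=g^{O(g)}$ entries. For $h=0$ we take $\gamma^0_{I,\Z^g}=1/\theta(\lambda_I)$.

We claim that the entries of $\mathcal L_h$ can be taken to be polynomials of degree at most $7$ in the entries of $\mathcal L_{h-1}$, with integer coefficients independent of $\lambda$. Fix $I\in\mathcal I_h$, and apply Lemma \ref{lem:riemann} with $(X,Y,Z)=(\lambda_{I_1},\lambda_{I_2},\lambda_{I_3})$ in two ways.

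First let $a$ have level $N_h$. Multiplying by the identities \eqref{eq:unit} for $I_1,I_2,I_3$ gives
\[
\theta_a(\lambda_I)=\sum_{a_1,a_2,a_3}\ \prod_{r=1}^3\gamma^{h-1}_{I_r,a_r}\cdot
\Big[\theta_a(\lambda_I)\prod_{r=1}^3\theta_{a_r}(\lambda_{I_r})\Big].
\]
The classes $a_r$ have level $2^{h-1}\le N_h$, and we split them into classes of level $N_h$. Each bracket then becomes a sum of products \eqref{eq:form2} of level $2N_h=N_{h-1}$. Their four factors belong to $\mathcal L_{h-1}$.

Second, multiplying the identities \eqref{eq:unit} for $\emptyset$ and the three sets $I\setminus I_r$ gives
\[
1=\sum_{a_0,\ldots,a_3}\gamma^{h-1}_{\emptyset,a_0}\prod_{r=1}^3\gamma^{h-1}_{I\setminus I_r,a_r}\cdot
\Big[\theta_{a_0}(0)\prod_{r=1}^3\theta_{a_r}(\lambda_{I\setminus I_r})\Big].
\]
Each bracket is a sum of products $\theta_{c_0}(\lambda_I)\prod_r\theta_{c_r}(\lambda_{I_r})$ of level $2^h$. Collect the terms with a given $c_0$, and call the coefficient of $\theta_{c_0}(\lambda_I)$ by the name $\gamma^h_{I,c_0}$. Then \eqref{eq:unit} holds. Since $2^h\le N_{h-1}$, each $\theta_{c_r}(\lambda_{I_r})$ is a sum of entries of $\mathcal L_{h-1}$. This proves the claim.

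Finally, $\theta(\lambda)$ is a sum of entries of $\mathcal L_H$. Hence $\theta(\lambda)=\Pi(\mathcal L_0)$, where $\Pi$ is a fixed composition of $H$ polynomial maps of degree at most $7$, each in at most $\Lambda$ variables.

3) \emph{Removing $\eta$.} Truncate each entry of $\mathcal L_0$ after the power $\eta^{KN^2}$, and call the resulting list $\mathcal L'(\eta)$. Then $\Pi(\mathcal L'(\eta))$ is a polynomial in $\eta$ of degree at most $\Delta=7^HKN^2$. It agrees with $\theta(\lambda)$ through the power $\eta^{KN^2}$. The sum of its coefficients through that power is therefore $F(\lambda)$. By Lagrange interpolation,
\begin{equation}\label{eq:interp}
F(\lambda)=\sum_{j=0}^{\Delta}\mu_j\,\Pi(\mathcal L'(j)),
\end{equation}
with constants $\mu_j$ independent of $\lambda$.

4) \emph{The program.} An entry of $\mathcal L'(j)$ is a fixed linear combination of exponentials $e^{v\cdot\lambda_I}$ with $|I|\le2$, $v\in N^{-1}\Z^g$ and all $|v_i|\le K$. For $\theta_a$ this follows from $|v|^2\le K$. For $1/\theta=\sum_k(1-\theta)^k$ it follows because $|v_i|\le|v|^2$ for integer vectors. Thus one round, which multiplies pairs of the inputs \eqref{eq:inputs}, produces all the lists $\mathcal L'(j)$. Its width is $K^2g^{O(1)}$.

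Group the $H$ maps in $\Pi$ into blocks of at most $\max\{1,\lfloor\log_7D\rfloor\}$ maps, using $O(1+\log g/\log D)$ blocks. A block has degree at most $D'=\max\{7,D\}\le D^3$. All monomials of degree at most $D'$ in $\Lambda$ variables are computed in three rounds of width $(\Lambda+1)^{D'}=g^{O(gD)}$. We do this in parallel for the $\Delta+1\le Kg^{O(1)}$ values of $j$, and finish with \eqref{eq:interp}.
\end{proof}

\begin{remark}
If $K=gB^2$, the sum \eqref{eq:F} contains all $B^g$ points of $\{0,\ldots,B-1\}^g$. The width depends on $B$ only through $B^4$. The cost of $g$ digits and the cost of base $B$ thus multiply, while the number of terms is $B^g$. Taking $D=2$ and $\log B\approx g\log g$ gives the size quoted in the introduction.
\end{remark}

\subsection{Fast extraction of bits from one real number}

We now choose $Q$ so that one term dominates \eqref{eq:F}. Its index $v$ is the next block of digits.

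\begin{theorem}\label{thm:extract}
Let $g\ge2$, $J\ge1$ and $b$ be integers with $B=2^b\ge g$. There is a program with one input, with at most
\[
C\Big(\frac{gb}{\log s}+J\Big(1+\frac{\log g}{\log D}\Big)\Big)
\]
rounds and width at most $JB^4g^{CgD}$, that has the following property. For every string in $\{0,1\}^{Jgb}$ there is a number $\xi\ge1$ such that the program outputs this string on a neighborhood of $\xi$. The constant $C$ is absolute.
\end{theorem}

\begin{proof}
1) \emph{Encoding.} Put $K=gB^2$, $E=3gB$ and $\ell(v)=\sum_{i=1}^gE^{i-1}v_i$. Since $2\sqrt K+1\le E$, the set $V=\{v\in\Z^g:|v|^2\le K\}$ has at most $E^g$ points, and $\ell$ is injective on it. Regard the string as $J$ vectors $v^1,\ldots,v^J\in\{0,\ldots,B-1\}^g\subseteq V$. Define
\[
t_J=(2^{E+3}E^g)^2,\qquad t_j=t_{j+1}^{4E^g},\qquad
z_{J+1}=1,\qquad z_j=t_j^{\ell(v^j)}z_{j+1}.
\]
Since $0\le\ell(v^j)\le E^g-1$, downward induction gives $1\le z_{j+1}\le t_j^{1/4}$. Hence
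\begin{equation}\label{eq:u}
z_j=t_j^{u_j},\qquad 0\le u_j-\ell(v^j)\le\tfrac14 .
\end{equation}
Let $\xi_j=z_j^{1/N}$, with $N$ as in Theorem \ref{thm:theta}. The code of the string is $\xi=\xi_1$.

2) \emph{Initial powers.} Put $A=2KNE^{g-1}$ and
\[
\mathcal A=\{A+2kE^{i-1}:\ 1\le i\le g,\ k\in\Z,\ |k|\le KN\}\subseteq\{0,\ldots,2A\}.
\]
Stage $j$ starts with the powers $\xi_j^\alpha$, $\alpha\in\mathcal A$. For $j=1$ we compute them from the base $s$ expansion of $\alpha$, as in \cite[Theorem 1]{LTY2}. For the digit $\alpha_k$, one round forms $(\xi^{s^k})^{\alpha_k}$ and $\xi^{s^{k+1}}$, and one round updates the running product. As $\log(2A)=O(gb)$, this takes $O(1+gb/\log s)$ rounds of width $O(|\mathcal A|)$. It is done only once.

3) \emph{Evaluating the theta sum.} In stage $j$ take
\[
Q(v)=-\ell(v)^2\ln t_j,\qquad \lambda_i=2E^{i-1}\ln z_j .
\]
Then $e^{k\lambda_i/N}=\xi_j^{2kE^{i-1}}$. So the available powers are the inputs \eqref{eq:inputs}, all multiplied by $\xi_j^A$, and this multiplier is itself available.

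Run the program of Theorem \ref{thm:theta} on them, padding every product to exactly $D$ factors with copies of the current multiplier. Each round then gives the correct list times the $D$-th power of the previous multiplier, which we also compute. The output is $wF(\lambda)$, where $w\ge1$ is a power of $\xi_j$. Let $\mathbf e_i$ be the $i$-th unit vector. Multiplying the inputs by constants, we obtain in parallel $wF(\lambda+\mathbf e_i\ln2)$ for $1\le i\le g$, with the same $w$.

4) \emph{Reading the digits.} The term of $F(\lambda)$ with index $v$ is
\[
U(v)=t_j^{\,u_j^2-(u_j-\ell(v))^2}.
\]
By \eqref{eq:u} we have $U(v^j)\ge1$. For any other $v\in V$ we have $|u_j-\ell(v)|\ge\frac34$, and so $U(v)\le t_j^{-1/2}U(v^j)$. For $1\le i\le g$ and integers $0\le c<B$ put
\[
F_{i,c}=2F(\lambda+\mathbf e_i\ln2)-3\cdot2^cF(\lambda)=\sum_{v\in V}\big(2^{v_i+1}-3\cdot2^c\big)U(v).
\]
The coefficient of $U(v^j)$ is at least $1$ if $v^j_i>c$, and at most $-1$ otherwise. The other terms contribute at most $E^g2^{E+2}t_j^{-1/2}U(v^j)\le\frac12U(v^j)$ in absolute value. Therefore $|4wF_{i,c}|\ge2$ and
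\begin{equation}\label{eq:read}
S(4wF_{i,c})=\one[v^j_i>c].
\end{equation}
Every function of $v^j_i\in\{0,\ldots,B-1\}$ is an affine combination of these indicators. In particular we obtain the $b$ bits of each $v^j_i$, and carry them to the output.

5) \emph{Updating the powers.} For $\alpha\in\mathcal A$,
\[
\xi_{j+1}^\alpha=\xi_j^\alpha\prod_{i=1}^gt_j^{-\alpha E^{i-1}v^j_i/N}.
\]
The $i$-th factor of the product is a function of $v^j_i$, so it is available after \eqref{eq:read}. The update takes $\lceil\log_D(g+1)\rceil$ rounds.

Each stage has $O(1+\log g/\log D)$ rounds. It uses $g+1$ programs of width $K^2g^{O(gD)}$, a further $O(g|\mathcal A|+gB)$ operations per round, and at most $Jgb$ carried bits. This gives the stated bounds. The arguments of $S$ in \eqref{eq:read} depend continuously on the input and lie outside $[0,1]$ at $\xi$. Hence the output is constant near $\xi$.
\end{proof}

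From now on, under \eqref{eq:range}, we fix
\[
D=\min\{s,\lceil(\log W)^{\varepsilon/2}\rceil\},
\]
and call a program \emph{narrow} if its width is $O(W^{1/10})$. Since $s2^D=W^{o(1)}$, Lemma \ref{lem:program} turns a narrow program with fewer than $L$ rounds into a network with $W^{1/5+o(1)}$ weights. Note also that \eqref{eq:range} implies $L\ge\log W/\log\log W$. In particular $\log\log W=o(L)$ and $\kappa=o(L)$.

\begin{corollary}\label{cor:decoder}
Under \eqref{eq:range}, a narrow program with at most $L/2$ rounds extracts $T$ bits from one real number in the sense of Theorem \ref{thm:extract}, where
\[
c_\varepsilon L^2\log s/\kappa\le T\le L^2\log s,\qquad c_\varepsilon>0 .
\]
\end{corollary}

\begin{proof}
Put $n=L\log s$. In Theorem \ref{thm:extract} take
\[
g=\lceil n/\log W\rceil+1,\qquad b=\lfloor c_1\log W\rfloor,\qquad J=\lfloor c_2L/\kappa\rfloor,
\]
with small constants $c_1\le1/50$ and $c_2$. For large $W$ we have $2^b\ge g$ and $c_1n/2\le gb\le3c_1n$. Since $g\le3(\log W)^{1-\varepsilon}$, we have $g^{CgD}=W^{o(1)}$, and the program is narrow.

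In both cases of the definition of $D$, we have $1+\log g/\log D\le C_\varepsilon\kappa$. So the number of rounds is at most $C(3c_1+C_\varepsilon c_2)L$, which is at most $L/2$ for small $c_1,c_2$. Take $T=Jgb$.
\end{proof}

\subsection{Sharp bounds on the number of polynomial pieces}

The number of pieces of $f:\R\to\R$ is the least number of intervals covering $\R$ on each of which $f$ is a polynomial. Let $P_s(W,L)$ be its maximum over $\NN^1_s(W,L)$. The next theorem shows that Corollary \ref{cor:decoder} is optimal, including the factor $\kappa$.

\begin{theorem}\label{thm:pieces}
There is an absolute constant $C$ such that
\[
\log P_s(W,L)\le CL^2\log s/\kappa
\]
whenever $s\ge2$, $W\ge2$ and $L\log s\ge\log W$. Under \eqref{eq:range}, also $\log P_s(W,L)\ge c_\varepsilon L^2\log s/\kappa$.
\end{theorem}

\begin{proof}
1) For the lower bound, combine the outputs in Corollary \ref{cor:decoder} into the integer with those binary digits. The resulting function is constant on each of $2^T$ open intervals, with distinct values. So it has at least $2^T$ pieces.

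2) For the upper bound put $n=L\log s$ and $k=\lfloor\frac12\log_s(n/\log W)\rfloor$. Nodes with no incoming weight and no bias can be deleted, so each layer has at most $W$ nodes. On any piece, the argument of each node is a polynomial of degree at most $s^L$. Hence each layer multiplies the number of pieces by at most $Ws^L+1$. If $k=0$, then $\kappa<3$ and this proves the bound.

Now let $k\ge1$, and cut the hidden layers into blocks of $k$ layers. The last block may be shorter and is treated in the same way. Consider an interval on which all inputs of a block are polynomials. Let $\mathcal V$ be the span of the products of at most $s^k$ of these polynomials. Its elements have degree at most $s^L$, and
\[
\dim\mathcal V\le M:=(W+1)^{s^k}.
\]
Choose a basis $f_1,f_2,\ldots$ of $\mathcal V$. The Wronskian of $f_1,\ldots,f_j$ is a nonzero polynomial of degree at most $js^L$. The zeros of all these Wronskians cut the interval into at most $M^2s^L+1$ open parts. On each part, $\mathcal V$ is a Chebyshev space: a nonzero element has fewer than $\dim\mathcal V$ zeros there \cite[Chapter XI]{KS}.

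Within one part, pass through the layers of the block in order. On each piece obtained so far, the argument of every node of the next layer agrees with an element of $\mathcal V$. So that layer multiplies the number of pieces by at most $WM$. The whole block multiplies it by at most
\[
(M^2s^L+1)(WM)^k .
\]
The logarithm of this factor is $O(n+ks^k\log W)=O(n)$, because $ks^k\le s^{2k}\le n/\log W$. Since $k\le L$ and $\kappa\le5k$, there are $O(L/\kappa)$ blocks. The bound follows.
\end{proof}

\section{VC dimension and approximation of multivariate smooth functions}

We now store order $W$ codes in one network and let them share the decoder of Corollary \ref{cor:decoder}. The layout follows the usual constructions by bit extraction \cite{BMM,Y18,YZ}. In this section, constants and the threshold for $W$ may depend on $\varepsilon$, $d$ and $m$, but not on $s$ or $L$.

\subsection{Tables and integer parts}

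\begin{lemma}\label{lem:table}
Let $\xi_{ij}>0$ for $0\le i,j<q$. A $\sigma_s$ network with five hidden layers and $q^2+O(s^2q)$ weights maps each pair $(i,j)$ to $\xi_{ij}$. Its first and last hidden layers have $O(s)$ nodes.
\end{lemma}

\begin{proof}
For integers we have $\one[j=c]=S(j-c+1)-S(j-c)$. The first layer copies $(i,j)$. The second forms the values $S(j-c)$ and copies $i$. The third forms the values $S(i-c)$, and has one node $\sigma_s(\one[j=c])=\one[j=c]$ for each $c$. The fourth has the $q$ nodes
\[
\sigma_s\Big(\sum_c\xi_{c'c}^{1/s}\,\one[j=c]-\Xi\,(1-\one[i=c'])\Big),\qquad 0\le c'<q,
\]
where $\Xi$ is the largest of the numbers $\xi_{c'c}^{1/s}$. The node with $c'=i$ equals $\xi_{ij}$, and the others vanish. The fifth layer copies their sum. Apart from the $q^2$ table entries, there are $O(s^2q)$ weights.
\end{proof}

Such a table connects to the rest of a network through $O(s)$ nodes at each end. So under \eqref{eq:range}, a narrow program may consult a bounded number of tables with $q=\lfloor c\sqrt W\rfloor$, at five rounds each. If $c$ is small and there are fewer than $L$ rounds in total, the result belongs to $\NN_s^d(W,L)$.

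Write $\{y\}=y-\lfloor y\rfloor$.

\begin{lemma}\label{lem:floor}
Let $0<\delta\le1/3$. A narrow program with $O(1)$ rounds maps $y\in[0,W]$ to numbers $\hat k$ and $\chi$ such that:
\begin{itemize}
\item[(i)] $\hat k=\lfloor y\rfloor$ if $\{y\}\le1-\delta$, and also if $\chi\ne0$;
\item[(ii)] $\chi=1$ if $\delta\le\{y\}\le1-2\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\beta=\lceil W^{1/10}\rceil$. Starting from $\rho=y$, for $e=10,9,\ldots,0$ put $\rho_c=(\rho-c\beta^e)/\delta$ and compute
\[
k_e=\sum_{c=1}^{\beta-1}S(\rho_c+1),\qquad
\chi_e=1-\sum_{c=1}^{\beta-1}\big(S(\rho_c+2)-S(\rho_c)\big).
\]
Then replace $\rho$ by $\rho-k_e\beta^e$. Output $\hat k=\sum_ek_e\beta^e$ and $\chi=\prod_e\chi_e$.

Suppose that the earlier values $k_{e'}$ are the correct base $\beta$ digits of $y$, so that $\{\rho\}=\{y\}$. Then $k_e$ is correct unless some $\rho_c\in(-1,0)$. In that case $\{y\}>1-\delta$ and $\chi_e=0$. If $\delta\le\{y\}\le1-2\delta$, no $\rho_c$ lies in $(-2,1)$, and so $\chi_e=1$.
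\end{proof}

\subsection{The VC dimension}

The VC dimension of a class of real functions is the largest size of a set on which the indicators $\one[f>0]$ realize all binary patterns.

\begin{theorem}\label{thm:vc}
Under \eqref{eq:range}, for every $d\ge1$,
\[
c\,WL^2\log s/\kappa\ \le\ \VC\,\NN_s^d(W,L)\ \le\ C\,WL^2\log s .
\]
The lower bound is attained by a single architecture.
\end{theorem}

\begin{proof}
1) For the lower bound we use only the first input coordinate. Take $T$ from Corollary \ref{cor:decoder} and $q=\lfloor c\sqrt W\rfloor$. Give arbitrary binary labels to the points
\[
x=(iq+j)T+k,\qquad 0\le i,j<q,\quad 0\le k<T .
\]
Let $\xi_{ij}$ be the code of the $T$ labels belonging to $(i,j)$. Two applications of Lemma \ref{lem:floor}, with $\delta=1/T$ and $\delta=1/q$, recover $i,j,k$ from $x$. A table gives $\xi_{ij}$, and the decoder gives its bits $b_0,\ldots,b_{T-1}$. Two more rounds output $\sum_cb_c\one[k=c]$. There are $L/2+O(1)$ rounds, and only the table depends on the labels. So $q^2T$ points are shattered.

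2) The upper bound is \eqref{eq:old}. We recall the argument of \cite{BMM,BHLM}, since our class is a union of architectures. It applies whenever $s\ge1$, $W\ge2$ and $L\le W$. We may assume that there are at most $W$ hidden nodes, which leaves $W^{O(W)}$ architectures.

Fix one of them and $p$ input points. Once all signs in the earlier layers are fixed, the arguments of the nodes of a layer at these points are at most $pW$ polynomials in the $W$ weights. Their degrees are at most $Ls^L$. By Warren's bound in the form given in \cite{GJ}, they have at most $(8eLs^Lp)^W$ sign patterns. If the points are shattered, then
\[
2^p\le W^{O(W)}(8eLs^Lp)^{WL}.
\]
This implies $p\le CWL(\log W+L\log s)$.
\end{proof}

\begin{remark}\label{rem:deep}
For deeper networks the construction still gains almost a factor $\log W$ over ReLU. Let $s\ge2$ be fixed and $(\log W)^2\le L\le W^{1/100}$. In Theorem \ref{thm:extract} take $D=2$, $g=\lceil(\log W)^{1-\varepsilon/2}\rceil$, $b=\lfloor\frac1{50}\log W\rfloor$ and $J=\lfloor cL/\log\log W\rfloor$. The decoder has width $O(W^{1/10})$ and at most $L/2$ rounds. The proof above then gives
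\[
\VC\,\NN_s^d(W,L)\ge c\,WL(\log W)^{2-\varepsilon}.
\]
\end{remark}

\subsection{Error bounds for multivariate smooth functions}

For an integer $m\ge1$ define
\[
\mathcal E_s(W,L)=\sup_{\|f\|_{W^{m,\infty}([0,1]^d)}\le1}\ \inf_{\phi\in\NN^d_s(W,L)}\|f-\phi\|_{L^\infty([0,1]^d)} .
\]
Each code will hold a quantized spectral approximation of $f$ on a small cube. The next lemma supplies it. The proof is standard and is given in the Appendix.

\begin{lemma}\label{lem:code}
For every sufficiently large $T$ there are polynomials $\psi_0,\ldots,\psi_T$, of degree at most $CT^{1/d}$ in each variable, with the following property. If $\|u\|_{W^{m,\infty}([-1,1]^d)}\le1$, there are $b_1,\ldots,b_T\in\{0,1\}$ such that
\[
\Big\|u-\psi_0-\sum_{j=1}^Tb_j\psi_j\Big\|_{L^\infty([-1,1]^d)}\le CT^{-m/d}.
\]
\end{lemma}

\begin{theorem}\label{thm:approx}
Under \eqref{eq:range},
\[
c\,(WL^2\log s)^{-m/d}\ \le\ \mathcal E_s(W,L)\ \le\ C\,(WL^2\log s/\kappa)^{-m/d}.
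\]
\end{theorem}

\begin{proof}
1) \emph{Local approximation.} Let $f$ lie in the unit ball, and extend it to $\R^d$ with $W^{m,\infty}$ norm at most $C$. Take $T$ from Corollary \ref{cor:decoder}, $q=\lfloor c\sqrt W\rfloor$ and $p=\lfloor q^{2/d}\rfloor-1$. For $k\in\{0,\ldots,p\}^d$, let $\pi_k$ be the Taylor polynomial of degree $m-1$ at $0$ of $y\mapsto f((k+y)/p)$. Its coefficients are bounded by a constant, and
\[
p^m\big(f((k+y)/p)-\pi_k(y)\big)
\]
has norm at most $C$ in $W^{m,\infty}([-1,1]^d)$. Apply Lemma \ref{lem:code}, scaling the $\psi_j$ by this constant. It gives bits $b_{k,j}$ for which
\begin{equation}\label{eq:local}
f_k(y)=\pi_k(y)+p^{-m}\Big(\psi_0(y)+\sum_{j=1}^Tb_{k,j}\psi_j(y)\Big)
\end{equation}
is within $Cp^{-m}T^{-m/d}$ of $f((k+y)/p)$ on $[-1,1]^d$.

The function $\varphi(y)=S(y+1)-S(y)$ is nonnegative and vanishes outside $(-1,1)$. Its integer translates sum to $1$. Hence on $[0,1]^d$ the function
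\begin{equation}\label{eq:global}
\phi(x)=\sum_{k\in\{0,\ldots,p\}^d}f_k(px-k)\prod_{i=1}^d\varphi(px_i-k_i)
\end{equation}
satisfies $|f-\phi|\le C(WT)^{-m/d}$. It remains to realize $\phi$ exactly on the cube.

2) \emph{Locating the input.} Split \eqref{eq:global} into $3^d$ sums according to the residue $e\in\{0,1,2\}^d$ of $k$ modulo $3$. We compute these in parallel. For a fixed $e$ put
\[
y_i=\frac{px_i-e_i}{3}+\frac32,\qquad k_i=3(\lfloor y_i\rfloor-1)+e_i .
\]
Then $px_i-k_i=3\{y_i\}-\frac32$. So only this $k$ can contribute to the sum, and $\varphi(px_i-k_i)\ne0$ forces $\frac16<\{y_i\}<\frac56$.

Apply Lemma \ref{lem:floor} to $y_i$ with $\delta=1/12$. Let $\chi_i$ be its second output, and let $\hat k_i$ be the value of $k_i$ computed from its first output. The lemma implies that for all $x\in[0,1]^d$,
\begin{equation}\label{eq:cutoff}
\prod_{i=1}^d\chi_i\,\varphi(px_i-\hat k_i)=\prod_{i=1}^d\varphi(px_i-k_i).
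\end{equation}
Whenever this number is nonzero, we have $\hat k=k\in\{0,\ldots,p\}^d$.

3) \emph{Evaluating the local polynomial.} Convert $\hat k$ to the index $\sum_i(p+1)^{i-1}\hat k_i$, and split the index into two base $q$ digits by Lemma \ref{lem:floor}. A bounded number of tables return the code of $(b_{k,j})_j$ and the coefficients of $\pi_k$, shifted by a constant to be positive. The decoder recovers the bits.

The $O(T)$ monomials in $px-\hat k$ needed for \eqref{eq:local} take $O(\log T)=O(\log\log W)$ rounds by repeated multiplication. We form \eqref{eq:local} and multiply by \eqref{eq:cutoff}. Where $\hat k$ is wrong or out of range, the latter factor is exactly zero. The program is narrow and has $L/2+O(\log\log W)<L$ rounds. This proves the upper bound.

4) \emph{Lower bound.} We argue as in \cite{Y17}. Let $\nu$ be the least integer with $\nu^d>\VC\,\NN_s^d(W,L)$, and divide $[0,1]^d$ into $\nu^d$ equal cubes. Some binary pattern on their centers is not realized by the class. A signed sum of bump functions with disjoint supports lies in the unit ball of $W^{m,\infty}$ and takes the values $\pm c\nu^{-m}$ according to that pattern. Hence $\mathcal E_s(W,L)\ge c\nu^{-m}$, and Theorem \ref{thm:vc} completes the proof.
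\end{proof}

\begin{corollary}
Fix $s\ge2$ and $1<\alpha<2$, and let $L=\lceil(\log W)^\alpha\rceil$ with $W$ large. If $\mathcal E_1(W,L')\le\mathcal E_s(W,L)$, then
\[
L'\ge c\,L^{2-1/\alpha}/\log L,
\]
where $c>0$ depends only on $s,\alpha,m,d$.
\end{corollary}

\begin{proof}
We may assume $L'\le W$. Step 4 above and \eqref{eq:old} with $s=1$ give $\mathcal E_1(W,L')\ge c(WL'\log W)^{-m/d}$. Theorem \ref{thm:approx}, with $\varepsilon=1-\alpha/2$, gives $\mathcal E_s(W,L)\le C(WL^2/\log L)^{-m/d}$. Finally $\log W\le L^{1/\alpha}$.
\end{proof}

\begin{remark}
These results concern exact real weights, as \eqref{eq:old} does. The codes have doubly exponential size in $T$, they depend discontinuously on $f$, and \eqref{eq:interp} involves heavy cancellation. The networks are not proposed for floating point computation.
\end{remark}

\section{Summary}

The high degree of a deep RePU network can be used again every few layers. For $\log W\le L\log s\le(\log W)^{2-\varepsilon}$ and $2\le s\le\log W$, a network extracts order $L^2\log s/\kappa$ bits from one real number, against order $L\log W$ for ReLU. This determines the logarithm of the largest number of pieces up to a constant factor. It also shows that the quadratic term in the classical VC bound is essentially necessary, and that RePU networks approximate Sobolev balls at a strictly better order than ReLU networks of the same size and depth when $L\log s/\log W\to\infty$. If $s$ is a fixed positive power of $\log W$, the orders of the VC dimension and of the optimal error are exact.

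Two questions are not settled here. For fixed $s$, a factor $\kappa=O(\log\log W)$ separates our bounds on the VC dimension; the Wronskian argument that closes this gap for pieces works only in one variable. For depths well beyond $(\log W)^2$, Remark \ref{rem:deep} does not match \eqref{eq:old}. The limit of the present method is the factor $g^{O(g)}$ in Theorem \ref{thm:theta}.

\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:code}]
Let $\mathcal Q_\nu$ be the polynomials of degree at most $\nu$ in each variable. Norms are uniform norms on $[-1,1]^d$. We first show that there are $(4\nu)^d$ points $y_a\in[-1,1]^d$ and polynomials $h_a\in\mathcal Q_{2\nu}$ with
\[
R=\sum_aR(y_a)h_a\quad\text{for all }R\in\mathcal Q_\nu,\qquad \Big\|\sum_a|h_a|\Big\|\le3^d .
\]
By tensor products it suffices to treat $d=1$. Let $\mathcal F_\nu\ge0$ be the Fej\'er kernel of degree $\nu-1$ and mean $1$. The de la Vall\'ee Poussin kernel $\mathcal K=2\mathcal F_{2\nu}-\mathcal F_\nu$ has Fourier coefficients $1$ at frequencies up to $\nu$. The mean over the $4\nu$ points $t_a=2\pi a/(4\nu)$ is exact for trigonometric polynomials of degree below $4\nu$. Hence
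\[
R(\cos t)=\frac1{4\nu}\sum_aR(\cos t_a)\,\mathcal K(t-t_a),\qquad
\frac1{4\nu}\sum_a|\mathcal K(t-t_a)|\le3 .
\]
Take $y_a=\cos t_a$, and let $h_a(\cos t)$ be the even part of $\mathcal K(t-t_a)/(4\nu)$.

By Jackson's theorem \cite{Ti}, there are $u_j\in\mathcal Q_{2^j}$ with $\|u-u_j\|\le C2^{-jm}$. Put $R_0=u_0$ and $R_j=u_j-u_{j-1}$, so that $\|R_j\|\le C2^{-jm}$. Fix $r$. For $0\le j\le r$, round each of the $(4\cdot2^j)^d$ samples of $R_j$ to a multiple of $2^{-rm-(r-j)}$. Each rounded sample is a fixed affine function of $(m+1)(r-j)+O(1)$ bits.

Reconstruct each $R_j$ from its rounded samples and add the results. The sum depends affinely on the bits, and its distance from $u$ is at most
\[
C2^{-rm}+3^d\sum_{j\le r}2^{-rm-(r-j)}\le C2^{-rm}.
\]
The number of bits is at most $C\sum_{j\le r}2^{jd}(r-j+1)\le C_02^{rd}$. Choose the largest $r$ with $C_02^{rd}\le T$, and set the unused $\psi_j$ to zero.
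\end{proof}

\end{document}
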